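# A Rule-Wise Separated Exploration Approach to Gradient Estimation in Fuzzy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem for the ACFRL-2 algorithm of Vengerov, Bambos and Berenji addresses only the signs of the average cost gradient, and only when all of the actor's parameters lie on the same side of their optimal values. We modify their separated exploration so that the critic converges to the gradient itself at every fixed parameter vector, in any finite-state ergodic problem with bounded costs. Suppose that a Gaussian fuzzy actor has $n$ rules, width $\sigma$ and mixing time $\tau$, and that its noise explains at most a fraction $\eta$ of the variance of any function of the next state. After $T$ steps the mean squared error is then $O(\tau(n+\sqrt n\,\eta\tau)/(\sigma^2T))$, up to logarithmic factors. We also prove that, for $T\ge\min\{n,\tau\}^3\tau/\eta$ and state spaces of unrestricted size, the minimax error over all single-trajectory exploration schemes and all critics is $\tau\min\{\tau,\,n+\sqrt n\,\eta\tau\}/(\sigma^2T)$, up to logarithmic factors. Under the same conditions, every method that samples its actions from the actor has worst-case error of order at least $\tau^2/(\sigma^2T)$.**

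***Index Terms*—Actor-critic algorithms, fuzzy reinforcement learning, minimax rates, separated exploration, wireless power control.**

## I. Introduction

A WIRELESS transmitter learns very little from raising its power for one time slot. The effect on its backlog is small compared with the randomness of arrivals and transmissions, and the resulting change in cost is spread over many later slots. Gradient estimates based on independent perturbations of the power are therefore very noisy.

Vengerov, Bambos and Berenji [1] responded with the ACFRL-2 algorithm, which explores above the recommended power for one whole trace and below it for another. Their Theorem 1 states that, for a fixed actor, the two resulting critics converge and supply the signs of the gradient, provided that all parameters are below their optimal values or all are above them. It does not cover other parameter vectors, the magnitude of the gradient, or the speed of convergence. The advantage of separated exploration was supported by simulations.

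Much more is known about *full exploration*, in which every action is a fresh sample from the actor. Convergence was established by Konda and Tsitsiklis [2], and for fuzzy actors by Berenji and Vengerov [3]. Wang *et al.* [4] obtained finite-time bounds without critic approximation error. Baxter and Bartlett [5], [6] bounded the error of likelihood ratio estimates in terms of the mixing time.

Persistent exploration has mostly been analyzed as a perturbation of the parameters [7], [8]. Vemula *et al.* [9] and Montenegro *et al.* [10] compared upper bounds for parameter noise and action noise under smoothness assumptions, and Li *et al.* [11] studied alternating perturbations of the price in a queue. Lower bounds are known for gradient estimation in linear systems [12] and, recently, for policy optimization [13], [14]. As far as we know, none of this work determines how much the best exploration scheme can gain in estimating the average cost gradient of a given actor.

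This paper removes the same-side condition, replaces signs by the gradient itself, and gives a finite-time error bound without any smoothness of the dynamics in the action. It also determines, up to logarithmic factors, the best worst-case error for Gaussian fuzzy actors on sufficiently long trajectories. The algorithm has to be changed for this purpose, since the original ACFRL-2 critics can give a wrong sign.

Section II formulates the problem, and Section III examines the existing critics. Section IV introduces rule-wise separated exploration (RSE). Its error bound is proved in Section V, and the lower bounds in Section VI. Section VII applies the results to power control, and Section VIII summarizes them.

## II. Average Cost Formulation

We consider a Markov decision process with a finite state space $S$ and scalar actions. Taking action $a_t$ in state $s_t$ produces a cost $c_t\in[-1,1]$ and a next state $s_{t+1}$, whose joint law depends only on $(s_t,a_t)$. The transition probabilities are $p(s'|s,a)$.

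The actor is a rulebase with $n$ rules. Their normalized weights form a probability vector $\phi(s)\in\mathbb R^n$, and the recommended action is $a_\theta(s)=\theta^\top\phi(s)$. The action distribution $\mu_\theta(\cdot|s)$ depends on $\theta$ through $a_\theta(s)$. We assume that it has an integrable scalar score $\ell(s,a)$, meaning that for every bounded $f$

$$\nabla_\theta\int f(a)\,\mu_\theta(da|s)=\phi(s)\int f(a)\,\ell(s,a)\,\mu_\theta(da|s). \tag{1}$$

In particular, $\ell$ has mean zero in each state. This covers positive differentiable probability mass functions on a finite action set, as in [1]. It also covers the *Gaussian actor* $\mu_\theta(\cdot|s)=N(a_\theta(s),\sigma^2)$, for which $\ell=(a-a_\theta(s))/\sigma^2$.

As in the theorem of [1], $\theta$ is held fixed. Let $P$, $\pi$ and $\bar c(s)$ be the transition matrix, stationary distribution and expected one-step cost under $\mu_\theta$. We write $E_s$ for expectation under $\mu_\theta$ starting from $s$, and $\|\cdot\|$ for the Euclidean norm. The average cost is $\bar\rho(\theta)=\pi\bar c$.

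A *learner* follows one trajectory for $T$ steps. It observes states and costs, chooses actions by any randomized rule based on the past, and returns an estimate $\hat g$ of $\nabla\bar\rho(\theta)$.

## III. Existing Reinforcement Learning Solutions

For a function $w(s,a)$, put

$$g_j^w(s)=E_s[\phi(s_0)\,w(s_0,a_0)\,c_j].$$

Differentiating the Poisson equation of an ergodic chain gives $\nabla\bar\rho=\pi\nabla\bar c+\sum_{j\ge0}\pi(\nabla P)P^j\bar c$. By (1), this is the policy gradient formula [2], [5]

$$\nabla\bar\rho(\theta)=\sum_{j\ge0}\pi g_j^\ell . \tag{2}$$

Full exploration estimates (2) from samples of $\mu_\theta$. ACFRL-2 instead runs TD($\lambda$), with features $\psi=\phi\ell$ and reference cost $\bar\rho(\theta)$, separately on the upper and lower halves of $\mu_\theta$. The following example shows that its same-side condition cannot simply be deleted.

Let the states be independent and uniform on $\{1,2\}$, and let $\phi(s)=e_s$, the $s$th unit vector. Take the Gaussian actor with $\sigma=1$ and $\theta=0$, and the cost $\gamma_s\operatorname{sgn}(a)$ with $\gamma=(1,-1/3)$. Then $\bar\rho=0$ and $\nabla\bar\rho=\nu\gamma/2$, where $\nu=\sqrt{2/\pi}$. By independence, the TD($\lambda$) fixed point $r$ on either half solves

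$$\operatorname{Cov}(\psi)\,r=E[\psi c]+\frac{\lambda}{1-\lambda}E[\psi]\,E[c].$$

With $\mathbf 1=(1,1)^\top$, both halves give the same equation,

$$\frac r2-\frac{\nu^2}{4}\mathbf 1\mathbf 1^\top r=\frac\nu2\Big(\gamma+\frac{\lambda}{3(1-\lambda)}\mathbf 1\Big).$$

Hence, for every $\lambda\in[0,1)$,

$$r_2=\frac\nu3\Big(\frac1{(1-\lambda)(1-2/\pi)}-2\Big)>0 .$$

The actor receives the mean gradient estimate $E[\psi\psi^\top]r=r/2$. Its second component is positive, while that of the true gradient is negative.

## IV. RSE Algorithm

RSE differs from ACFRL-2 in three ways. Each rule chooses its own side. It keeps that side for a limited number of uses. The preference for the chosen side has a random strength, which lets the critic cancel the distortion of the state distribution.

Perturbing the most active basis function appears in [15], and noise held for intermediate durations in [16], [17]. Simultaneous random signs are due to Spall [7], and cancelling bias with a random amplitude to Polyak and Tsybakov [18]. What is new here is the particular combination, the choice of run length and strength, and the analysis.

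Let $x(s,a)\in[-1,1]$ be a *side function* with mean zero under each $\mu_\theta(\cdot|s)$, and let $R>0$ be such that $Rx$ approximates $\ell$ (see B3 below). For $u\in[-1,1]$, define

$$\mu^u(da|s)=(1+u\,x(s,a))\,\mu_\theta(da|s). \tag{3}$$

For a symmetric actor and $x=\operatorname{sgn}(a-a_\theta(s))$, the distributions $\mu^{1}$ and $\mu^{-1}$ would be the two halves used by ACFRL-2. We write $x_t=x(s_t,a_t)$.

The inputs are $T$ and the constants $\tau,\eta$ of Section V. Set

$$k=\lceil\log_2T\rceil,\quad H=2k\tau,\quad n'=\min\{n,H\},\quad K=\lceil H/n'\rceil,\quad d=2n',$$

$$u_0=\big(1+4\eta K\sqrt d\,\big)^{-1/2}. \tag{4}$$

The strength is drawn using M. Riesz's interpolation formula [19, Ch. X]. For $j=1,\dots,2k$, let

$$t_j=\frac{(2j-1)\pi}{2k},\qquad \beta_j=\frac1{4k^2\sin^2(t_j/2)} .$$

The formula states that $\sum_j\beta_j=1$ and that every trigonometric polynomial $f$ of degree at most $k$ satisfies

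$$f'(0)=k\sum_{j=1}^{2k}(-1)^{j+1}\beta_jf(t_j). \tag{5}$$

RSE performs $N=\lfloor T/(2H+2)\rfloor$ rounds of two phases. Each phase starts wherever the preceding one ended, and its steps are numbered $0,\dots,H$.

*Phase 1.* Follow $\mu_\theta$ and record $\Gamma_1=c_Hx_H\phi(s_H)$.

*Phase 2.* Draw $j$ with probability $\beta_j$, and set $U=u_0\sin t_j$, $W=(-1)^{j+1}k/u_0$ and $Z=0$. Initially no rule has an open run. At each step $t<H$:

1. Select a rule $J_t$ according to the probabilities $\phi(s_t)$.
2. If this rule has no open run, open one with a fresh fair sign $\varepsilon$, and add $\varepsilon e_{J_t}$ to $Z$.
3. Draw $a_t$ from $\mu^{U\varepsilon}(\cdot|s_t)$, where $\varepsilon$ is the sign of the rule's open run.
4. Close that run if it has now been used $K$ times.

At step $H$, draw the action from $\mu_\theta$ and record $\Gamma_2=Wc_HZ$.

The critic's output $\hat g$ is the average of $\Gamma=R(\Gamma_1+\Gamma_2)$ over the rounds. It needs $O(n)$ memory.

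At most $d$ runs are opened in a phase. Indeed, at most $n'$ rules are selected, each leaves at most one run unfinished, and at most $H/K\le n'$ runs are finished.

## V. Convergence Properties of RSE

We use the following assumptions, at the given $\theta$ only.

B1) For an integer $\tau\ge1$, any two rows of $P^\tau$ are within total variation distance $1/2$.

B2) For some $\eta\in(0,1]$, every state $s$ and every $f:S\to\mathbb R$,

$$\operatorname{Var}\big(E[f(s')\mid s,a]\,\big|\,s\big)\le\eta\operatorname{Var}\big(f(s')\mid s\big),$$

where $a\sim\mu_\theta(\cdot|s)$ and $s'$ is the next state.

B3) In every state, $\int|\ell-Rx|\,d\mu_\theta\le R/T^2$.

Assumption B1 holds for some $\tau$ whenever the chain is irreducible and aperiodic, as assumed in [1]. The exploring policies (3) need not mix.

Assumption B2 bounds the squared maximal correlation [20] between the action and the next state. It always holds with $\eta=1$. A small $\eta$ means that most of the randomness in a transition comes from the environment.

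For a finite action set, B3 holds with $R=\max|\ell|$ and $x=\ell/R$. For the Gaussian actor, take

$$R=2\sqrt{\ln T}/\sigma,\qquad x=(\ell/R)\,\mathbb 1\{|\ell|\le R\}. \tag{6}$$

Then $x$ has mean zero by symmetry, and the integral in B3 equals $\sqrt{2/\pi}/(\sigma T^2)\le R/T^2$.

*Theorem 1:* Assume B1–B3 and $T\ge2H+2$. Whatever the position of $\theta$ relative to the optimal parameters, and for every initial state, the RSE critic satisfies

$$E\|\hat g-\nabla\bar\rho(\theta)\|^2\le\mathcal E(\eta):=5000\,R^2k^4\,\frac{\tau\,(n+\sqrt n\,\eta\tau)}{T}. \tag{7}$$

*Proof:* We first truncate (2). We then show that the main term is the derivative at zero of the mean response of Phase 2, viewed as a polynomial in $U$. Finally, we bound this polynomial in a complex disk, so that (5) recovers the derivative.

*Step 1: Truncation.* Define

$$D_1(s)=E_s[c_Hx_H\phi(s_H)]=P^Hg_0^x(s),$$

$$D_2(s)=E_s\Big[c_H\sum_{t<H}x_t\phi(s_t)\Big]=\sum_{j=1}^HP^{H-j}g_j^x(s).$$

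We claim that for any two states $s,\tilde s$,

$$\|R\,D_1(s)+R\,D_2(\tilde s)-\nabla\bar\rho\|\le24RH/T^2. \tag{8}$$

For $j\ge1$, B1 bounds the oscillation of $P^{j-1}\bar c$ by $2\cdot2^{-\lfloor(j-1)/\tau\rfloor}\le4\cdot2^{-j/\tau}$. Thus $a\mapsto E[c_j\mid s_0=s,a_0=a]$ stays within $2\cdot2^{-j/\tau}$ of a constant, and this also holds for $j=0$. Since $\|\phi\|\le1$, every $w$ with mean zero in each state satisfies

$$\|g_j^w(s)\|\le2\cdot2^{-j/\tau}\int|w(s,a)|\,\mu_\theta(da|s).$$

We also have $\sum_{j\ge0}2^{-j/\tau}\le2\tau$ and $\|P^t(s,\cdot)-\pi\|_1\le4\cdot2^{-t/\tau}$.

Consequently, replacing $\ell$ by $Rx$ in (2) changes the sum by at most $4R\tau/T^2$. Dropping the terms $j>H$ changes it by at most $4R\tau2^{-H/\tau}$. Replacing $\pi$ by any row of $P^{H-j}$ changes each remaining term by at most $8R\,2^{-H/\tau}$. As $2^{-H/\tau}\le T^{-2}$, the total is at most $R(8\tau+8H+8)/T^2$, which proves (8).

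*Step 2: The response polynomial.* Define

$$m(s,s')=\frac1{P(s,s')}\int x(s,a)\,p(s'|s,a)\,\mu_\theta(da|s),$$

with $m=0$ where $P=0$. Under (3), the transition probability is $P(s,s')(1+u\,m(s,s'))$. Let $v=\sum_{s'}P(s,s')m(s,s')^2$. Given $s$, the variable $m$ has mean zero, so Cauchy–Schwarz and B2 give

$$v=E\big[x\,E[m\mid s,a]\,\big|\,s\big]\le\sqrt{\eta v}.$$

Therefore

$$\sum_{s'}P(s,s')m(s,s')=0,\qquad\sum_{s'}P(s,s')m(s,s')^2\le\eta. \tag{9}$$

Fix the starting state $s_0$ of Phase 2 and let $G(u)=E[c_HZ\mid U=u]$. Number the runs in order of opening, and draw their signs $\varepsilon_1,\dots,\varepsilon_d$ in advance. The path $(s_0,J_0,\dots,J_{H-1},s_H)$ determines the run $j_t$ used at step $t$. It also determines $\mathbf e_j$, the unit vector of the rule that owns run $j$, with $\mathbf e_j=0$ if that run is never opened. Thus $Z=\sum_j\varepsilon_j\mathbf e_j$.

Let $E^0$ denote expectation over paths when $u=0$, and put $m_t=m(s_t,s_{t+1})$. Given the signs, the density of the path with respect to that law is $\prod_{t<H}(1+u\varepsilon_{j_t}m_t)$. Split the factor belonging to each run into its even and odd parts:

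$$\prod_{t:\,j_t=j}(1+u\varepsilon_jm_t)=A_j(u)+\varepsilon_jB_j(u).$$

Averaging over the signs gives

$$G(u)=E^0\Big[\bar c(s_H)\sum_{j=1}^d\mathbf e_jB_j(u)\prod_{l\ne j}A_l(u)\Big]. \tag{10}$$

This is a polynomial in $u$. We have $A_l(0)=1$, $B_j(0)=0$ and $B_j'(0)=\sum_{t:j_t=j}m_t$. Hence

$$G'(0)=E^0\Big[\bar c(s_H)\sum_{t<H}e_{J_t}m_t\Big]=D_2(s_0). \tag{11}$$

The last equality holds because, when $u=0$ and the states are given, $e_{J_t}$ has mean $\phi(s_t)$ and $x_t$ has mean $m_t$.

*Step 3: A bound in a complex disk.* Fix $z\in\mathbb C$ and a run $j$, and put $\alpha=\eta|z|^2$. We claim that

$$E^0\Big|B_j(z)\prod_{l\ne j}A_l(z)\Big|^2\le\sinh(\alpha K)\cosh^{d-1}(\alpha K). \tag{12}$$

For independent runs, this would be the second moment calculation for random sign mixtures familiar from testing theory [21]. Here the runs are interleaved in an order that depends on the states, so we use a supermartingale.

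Let $A_l,B_l$ now denote the parts accumulated before a given step, and let $r_l$ be $K$ minus the number of uses of run $l$ so far. For $l\ne j$, define

$$\Phi_l=|A_l|^2\cosh(\alpha r_l)+|B_l|^2\sinh(\alpha r_l).$$

Define $\Phi_j$ in the same way with $A_j$ and $B_j$ interchanged.

Condition on the path through $(s_t,J_t)$. Only the run $l=j_t$ changes at step $t$. Its counter $r\ge1$ drops by one, and its parts become

$$A^+=A+zm_tB,\qquad B^+=B+zm_tA.$$

By (9), the conditional means of $|A^+|^2$ and $|B^+|^2$ are at most $|A|^2+\alpha|B|^2$ and $|B|^2+\alpha|A|^2$, respectively. Convexity of $\cosh$ and $\sinh$ on $[0,\infty)$ gives

$$\cosh(\alpha(r-1))+\alpha\sinh(\alpha(r-1))\le\cosh(\alpha r),$$

$$\sinh(\alpha(r-1))+\alpha\cosh(\alpha(r-1))\le\sinh(\alpha r).$$

So the conditional mean of the new $\Phi_l$ is at most the old one, and $\prod_l\Phi_l$ is a supermartingale. It starts at the right side of (12), and its final value is at least $|B_j\prod_{l\ne j}A_l|^2$. This proves (12).

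If $|z|\le2u_0$, then (4) gives $\alpha K\le d^{-1/2}$. Since $\sinh y\le\cosh y\le e^{y^2/2}$, the right side of (12) is at most $e^{1/2}$. By (10),

$$\|G(z)\|\le2d\qquad\text{for }|z|\le2u_0. \tag{13}$$

*Step 4: Bias and variance.* Let $G_k$ be the Taylor polynomial of $G$ of degree $k$. By (13) and Cauchy's estimates, $\|G-G_k\|\le2d\,2^{-k}$ on $[-u_0,u_0]$. Applying (5) to $f(t)=G_k(u_0\sin t)$ yields $E[WG_k(U)]=G'(0)$. With $V=dk^2/u_0^2$, it follows from (11) that

$$\|E\Gamma_2-D_2(s_0)\|\le\frac k{u_0}\,2d\,2^{-k}\le\frac{2\sqrt{dV}}T. \tag{14}$$

Each increment of $Z$ is a unit vector multiplied by a fresh fair sign, so $E\|Z\|^2\le d$. Hence $E\|\Gamma_2\|^2\le V$ and $E\|\Gamma\|^2\le2R^2(1+V)\le4R^2V$.

These bounds hold conditionally on all earlier rounds. By (8) and (14), the conditional bias of $\Gamma$ is at most $R(24H/T^2+2\sqrt{dV}/T)$. The deviations of the $\Gamma$'s from their conditional means are orthogonal, so

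$$E\|\hat g-\nabla\bar\rho\|^2\le\frac{8R^2V}N+2R^2\Big(\frac{24H}{T^2}+\frac{2\sqrt{dV}}T\Big)^2\le\frac{53R^2HV}T. \tag{15}$$

The last inequality uses $N\ge T/(6H)$, $d\le2H\le T$ and $T\ge22$, all of which follow from $T\ge2H+2$ and the definitions. Finally, $K\le2H/n'$ gives

$$V=k^2(d+4\eta Kd^{3/2})\le k^2(2n+23\sqrt n\,\eta H)\le46k^3(n+\sqrt n\,\eta\tau).$$

Substituting this and $H=2k\tau$ in (15) proves (7). **Q.E.D.**

For comparison, let Phase 2 use full exploration and record the classical likelihood ratio estimate $\Gamma_2=c_H\sum_{t<H}x_t\phi(s_t)$, as in [5]. Its mean is $D_2(s_0)$ and its second moment is at most $H$. Thus (15) holds with $V=H$, giving

$$E\|\hat g-\nabla\bar\rho\|^2\le212R^2k^2\tau^2/T. \tag{16}$$

The next corollary gives both conclusions of [1, Theorem 1], for RSE, without the same-side condition.

*Corollary 1:* Under the assumptions of Theorem 1, with probability at least $1-\mathcal E(\eta)/\epsilon^2$, every gradient component of magnitude at least $\epsilon$ is estimated with the correct sign. Moreover, suppose that the actor is Gaussian or has finitely many actions, and that B1 holds for some unknown $\tau$. If RSE is executed for $j=9,10,\dots$ with inputs $T=2^j$, $\tau=j$ and $\eta=1$, its outputs converge to $\nabla\bar\rho(\theta)$ almost surely.

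*Proof:* The first claim is Markov's inequality. In the second, the inputs are valid for all large $j$, and the bounds (7) are summable. The squared errors are therefore summable almost surely. **Q.E.D.**

One can also benefit from a small $\eta$ without knowing it, by Lepski's method [22].

*Corollary 2:* Under the assumptions of Theorem 1, and for any $\beta\in(0,1)$, a learner that does not know $\eta$ can attain squared error at most $18(k+1)\mathcal E(\eta)/\beta$, with probability at least $1-\beta$, in $(k+1)T$ steps.

*Proof:* For $j=0,\dots,k$, compute $\hat g_j$ with input $\eta_j=2^{-j}$, and let $\epsilon_j^2=(k+1)\mathcal E(\eta_j)/\beta$. Return $\hat g_j$ for the largest $j$ such that $\|\hat g_j-\hat g_i\|\le2\epsilon_i$ for all $i\le j$.

Let $j^*$ be the largest index with $\eta_j\ge\eta$. With probability at least $1-\beta$, every $\hat g_i$ with $i\le j^*$ has error at most $\epsilon_i$. Then $j^*$ passes the test, so the returned estimate has error at most $3\epsilon_{j^*}$. Either $\eta_{j^*}\le2\eta$ or $\eta_{j^*}\tau\le1$, and in both cases $\mathcal E(\eta_{j^*})\le2\mathcal E(\eta)$. **Q.E.D.**

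## VI. Limits of Exploration

We now show that neither term of (7) is an artifact of the algorithm. Fix $\sigma>0$. Let $\mathcal M(n,\tau,\eta)$ be the class of problems of Section II, with any finite number of states, whose Gaussian actor satisfies B1 and B2 at $\theta=0$. Put

$$\kappa=\min\{\tau,\ n+\sqrt n\,\eta\tau\}.$$

Below, $C$ denotes an absolute constant that may change from line to line.

*Theorem 2:* Let $n\ge1$, $\tau\ge2$, $\eta\in(0,1]$ and $T\ge\min\{n,\tau\}^3\tau/\eta$. For every learner, even one that knows the rule weights and the cost function, some problem in $\mathcal M(n,\tau,\eta)$ has

$$E\|\hat g-\nabla\bar\rho(0)\|^2\ge\frac{\tau\kappa}{C\sigma^2T}. \tag{17}$$

If the learner uses full exploration, (17) holds with $\kappa$ replaced by $\tau$.

*Proof:* We construct a system that keeps a noisy record of the sides chosen by the learner. It suppresses the useful signal when this record reveals too much persistence. The reduction to testing is Assouad's method [23, Ch. 2]. Hiding a state behind many random names is a device known from lower bounds for rich observations, such as [24].

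*Step 1: The problems.* In this proof, $d\le n$ and $K$ are positive integers with $D=dK\le\tau/2$, and $\eta_0=\min\{\eta,d^{-1/2}\}$. Divide the positions $1,\dots,D$ into $d$ blocks of length $K$. For $y\in\{\pm1\}^D$, let $S_i$ be the sum over block $i$, and define

$$X_i=\sum_{l\ne i}\Big(\frac{S_l^2}K-1\Big),\qquad f_i(y)=\sin\Big(\frac{S_i}{\sqrt K}\Big)\,\mathbb 1\{X_i\le2\sqrt d\}.$$

For $v\in\{\pm1\}^d$, put $f^v=\epsilon\sum_iv_if_i$, where $0<\epsilon\le1/(2d)$ will be chosen later.

The states are the $\pm1$ strings of length less than $D$ and two final states $+1$ and $-1$. Strings cost $0$, and a final state costs its value. The trajectory starts at the empty string, and from every state it is reset to the empty string with probability $1/\tau$. If there is no reset:

- A final state stays where it is.
- A string is extended by a $\pm1$ symbol with mean $\sqrt{\eta_0}\operatorname{sgn}(a)$.
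- A string $y$ that thereby reaches length $D$ is at once replaced by a final state with mean $f^v(y)$.

Rule $i$ has weight one when the next position belongs to block $i$. Rule 1 has weight one in the final states.

Coupling the resets proves B1, since $(1-1/\tau)^\tau<1/2$. The next state depends on the action only through the new symbol $y_t$, which is uniform at $\theta=0$. If $E[f(s')\mid s,y_t]=b_0+b_1y_t$, the left side of B2 is $\eta_0b_1^2$, while $\operatorname{Var}(f(s')\mid s)\ge b_1^2$. So B2 holds.

*Step 2: Their gradients.* The stationary probability of the final states is $w=(1-1/\tau)^D\ge1/2$. Thus $\bar\rho(\theta)=wE f^v(y)$, where the symbols are independent. The mean of a symbol in block $i$ depends only on $\theta_i$, with derivative $\sqrt{2\eta_0/\pi}/\sigma$ at zero. Writing $E_*$ for expectation over uniform $y$, we get

$$\partial_i\bar\rho(0)=\frac{w\sqrt{2\eta_0/\pi}}\sigma\,E_*[f^vS_i],\qquad i\le d.$$

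For $l\ne i$, $E_*[f_lS_i]=0$, because $f_l$ is odd in block $l$. With $\omega=K^{-1/2}$,

$$E_*[S_i\sin(\omega S_i)]=K\sin\omega\,\cos^{K-1}\omega\ge\tfrac12\sqrt K\sin1 .$$

Under $E_*$, the variable $X_i$ is independent of $S_i$ and has mean zero and variance at most $2d$. By Chebyshev's inequality, $X_i\le2\sqrt d$ with probability at least $1/2$. Hence $E_*[f_iS_i]\ge\sqrt K/5$, and by symmetry this value does not depend on $i$. It follows that

$$\partial_i\bar\rho(0)=\Delta v_i\quad(i\le d),\qquad\Delta>0,\qquad\Delta^2\ge\frac{\eta_0K\epsilon^2}{50\pi\sigma^2}. \tag{18}$$

*Step 3: The signal available to any exploration.* Let $\chi\in\{\pm1\}^D$ be the signs of the actions taken along a string, with $\operatorname{sgn}0=1$. Let $F_i(\chi)$ be the mean of $f_i(y)$ when the symbols are independent with means $\sqrt{\eta_0}\chi_t$. We claim that for every $\chi$,

$$\sum_{i=1}^dF_i(\chi)^2\le Q:=\min\{4\eta_0Kd,\ 337\sqrt d\}. \tag{19}$$

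Put $h_i=\sqrt{\eta_0/K}\sum_{t\in\text{block }i}\chi_t$. The number $Ee^{\mathrm i\omega y_t}=\cos\omega+\mathrm i\sqrt{\eta_0}\chi_t\sin\omega$ has modulus at most one. Its argument is $\chi_t\vartheta$, where $0\le\vartheta\le\sqrt{\eta_0}\tan\omega\le2\sqrt{\eta_0}\,\omega$. Multiplying over block $i$ gives $|E\sin(\omega S_i)|\le2|h_i|$. Since the blocks are independent,

$$F_i^2\le\min\{1,4h_i^2\}\,\Pr(X_i\le2\sqrt d). \tag{20}$$

As $h_i^2\le\eta_0K$, the first bound in (19) follows.

For the second, write $S_l=\sqrt Kh_l+\tilde S_l$. The centered sum satisfies $E\tilde S_l^2=(1-\eta_0)K$ and $E\tilde S_l^4\le3K^2+4K\le7K^2$. So $S_l^2/K$ has mean $h_l^2+1-\eta_0$ and variance at most $8h_l^2+14$. With $L_i=\sum_{l\ne i}h_l^2$, and using $\eta_0d\le\sqrt d$,

$$EX_i\ge L_i-\sqrt d,\qquad\operatorname{Var}X_i\le8L_i+14d.$$

If $L_i\ge6\sqrt d$, Chebyshev's inequality gives

$$\Pr(X_i\le2\sqrt d)\le\frac{4(8L_i+14d)}{L_i^2}\le\frac{42\sqrt d}{L_i}.$$

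For smaller $L_i$ the final bound is trivial. The index with the largest $|h_i|$ contributes at most $1$ to the sum in (19). Every other index has $L_i\ge\|h\|^2/2$, so by (20) these indices together contribute at most $336\sqrt d$. This proves (19).

*Step 4: Hiding the record.* Whenever a string state is entered, attach a fresh uniform tag from $\{1,\dots,M\}$, where $M=8T^2$. For each length, rename the pairs (string, tag) by an independent uniformly random permutation, fixed before learning begins. The learner observes the length and the name.

Every choice of permutations gives a fully observed problem in $\mathcal M(n,\tau,\eta)$ with gradient (18). The rule weights and costs do not depend on $v$ or on the permutations.

All tags on the trajectory are distinct, except with probability at most $T^2/M=1/8$. Reveal the permutations only as they are needed. As long as the tags are distinct, each new name is uniform among the unused names of its length, whatever the string may be.

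Consider therefore the *reduced experiment*, in which the learner sees only lengths and final states, and generates such names itself. Averaged over the permutations, the actual observations are within total variation distance $1/8$ of those in the reduced experiment.

*Step 5: Testing.* Let $\mathbb P_v$ be the law of the reduced experiment, and let $v^i$ be $v$ with coordinate $i$ reversed. The only conditional law that depends on $v$ is that of a final state when a string is completed. No symbol of this string has been observed, so the final state has conditional mean $\epsilon\sum_iv_iF_i(\chi)\in[-1/2,1/2]$.

The Kullback–Leibler divergence between $\pm1$ variables with means $b,b'$ in this interval is at most $\frac43(b-b')^2$. The expected number of completed strings is at most $1+T/\tau\le2T/\tau$. The chain rule and (19) give

$$\sum_i\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^i})\le\frac{16\epsilon^2}3\,E_v\sum_{\text{completions}}\ \sum_iF_i(\chi)^2\le\frac{11\epsilon^2QT}\tau. \tag{21}$$

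Choose $\epsilon^2=\min\{1/(4d^2),\ d\tau/(22QT)\}$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^i}$, averaged over $v$ and $i$, is at most $1/2$. By Step 4, the corresponding average for the actual observations is at most $3/4$.

For uniform $v$, the signs of $\hat g$ therefore miss at least $d/8$ coordinates of $v$ in expectation. Each miss contributes at least $\Delta^2$ to the squared error. By (18), some $v$ and some permutations give

$$E\|\hat g-\nabla\bar\rho(0)\|^2\ge\frac{\eta_0K}{C\sigma^2}\min\Big\{\frac1d,\ \frac{d^2\tau}{QT}\Big\}. \tag{22}$$

*Step 6: Choice of blocks.* Take $d=\min\{n,\lfloor\tau/2\rfloor\}$ and $K=\lfloor\tau/(2d)\rfloor$, so that $dK\ge\tau/4$. With $\kappa_0=\max\{d,\sqrt d\,\eta_0\tau\}$, the right side of (22) is at least

$$\frac1{C\sigma^2}\min\Big\{\frac{\eta_0\tau}{d^2},\ \frac{\tau\kappa_0}T\Big\}.$$

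The second entry is the minimum, because $T\ge d^3\tau/\eta\ge d^2\kappa_0/\eta_0$. If $d=\lfloor\tau/2\rfloor$ or $\eta_0=d^{-1/2}$, then $\kappa_0\ge\tau/3$. Otherwise $d=n$ and $\eta_0=\eta$, so $\kappa_0\ge(n+\sqrt n\,\eta\tau)/2$. This proves (17).

For full exploration, take $d=1$ and $K=\lfloor\tau/2\rfloor$, so that $\eta_0=\eta$. The signs $\chi$ are now uniform and independent of the resets. By (20), $EF_1(\chi)^2\le4Eh_1^2=4\eta$. Hence (21) and (22) hold with $Q=4\eta$. Since $T\ge\tau/\eta$, the resulting bound is $\tau^2/(C\sigma^2T)$. **Q.E.D.**

## VII. Results and Discussion

Choose between RSE and the likelihood ratio estimate according to the smaller of (7) and (16). Together with (6) and Theorem 2, this gives the minimax rate.

*Corollary 3:* Under the conditions of Theorem 2, and with $T\ge2H+2$,

$$\frac{\tau\kappa}{C\sigma^2T}\ \le\ \inf_{\text{learners}}\ \sup_{\mathcal M(n,\tau,\eta)}E\|\hat g-\nabla\bar\rho(0)\|^2\ \le\ \frac{C\tau\kappa\,\log^5T}{\sigma^2T}.$$

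Up to logarithmic factors, departing from full exploration thus improves the worst-case error exactly when $n\ll\tau$ and $\eta\ll n^{-1/2}$. The improvement is then a factor of

$$\min\Big\{\frac\tau n,\ \frac1{\eta\sqrt n}\Big\},$$

and RSE attains it. The comparison applies to every critic that uses full exploration at the given $\theta$, including those of [2]–[6].

The single transmitter model of [1] has a small $\eta$ when the exploration noise is small relative to the power. Let the state consist of the backlog and a finite-valued interference $I$ that does not respond to the transmitter. Let the power $p$ be the Gaussian action clipped to $[p_{\min},p_{\max}]$, with $p_{\min}>0$. A transmission succeeds with probability $q=1-e^{-y}$, where $y=p/(I\delta)$ and $\delta>0$ is the noise level.

Since $y^2\le e^y-1$ for $y\ge0$, almost everywhere

$$\Big(\frac{dq}{da}\Big)^2\le\frac{y^2e^{-2y}}{p^2}\le\frac{q(1-q)}{p_{\min}^2}.$$

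The Gaussian Poincaré inequality $\operatorname{Var}q\le\sigma^2E(dq/da)^2$ then gives $\operatorname{Var}q\le\sigma^2\bar q(1-\bar q)/p_{\min}^2$, where $\bar q=Eq$. The next state depends on the action only through the success indicator, whose variance is $\bar q(1-\bar q)$. As in Step 1 of the proof of Theorem 2, B2 follows with

$$\eta=\min\{1,\ \sigma^2/p_{\min}^2\},$$

for every buffer size and interference distribution. For the six rules of [1], with costs scaled to $[-1,1]$, Theorem 1 becomes

$$E\|\hat g-\nabla\bar\rho\|^2\le\frac{C\log^5T}{T}\Big(\frac\tau{\sigma^2}+\frac{\tau^2}{p_{\min}^2}\Big).$$

The factor $1/\sigma^2$ now multiplies $\tau$, whereas in (16) it multiplies $\tau^2$.

These results have some limits. Like the theorem of [1], they concern a fixed actor. The lower bounds use very large state spaces and a single trajectory, so a learner that exploits a small queueing model, or can restart a simulator from chosen states, may do better. The constants and logarithmic factors have not been optimized, and the proved advantage requires the improvement factor to exceed them.

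## VIII. Conclusion

When exploration is separated rule by rule, with runs of limited length and a randomized strength, the critic converges to the average cost gradient without any condition on the position of the parameters. Its error bound does not depend on the number of states.

For Gaussian fuzzy actors and sufficiently long trajectories, the better of this critic and the classical one is minimax optimal up to logarithmic factors. This gives a quantitative form to the observation of Vengerov, Bambos and Berenji that systematic exploration helps in noisy systems with long memory.

## References

[1] D. Vengerov, N. Bambos, and H. R. Berenji, "A fuzzy reinforcement learning approach to power control in wireless transmitters," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, no. 4, 2005.

[2] V. R. Konda and J. N. Tsitsiklis, "Actor-critic algorithms," *Adv. Neural Inf. Process. Syst.*, vol. 12, pp. 1008–1014, 1999.

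[3] H. R. Berenji and D. Vengerov, "A convergent actor critic based fuzzy reinforcement learning algorithm with application to power management of wireless transmitters," *IEEE Trans. Fuzzy Syst.*, vol. 11, no. 4, pp. 478–485, 2003.

[4] Y. Wang, Y. Wang, Y. Zhou, and S. Zou, "Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation," in *Proc. ICML*, 2024.

[5] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artif. Intell. Res.*, vol. 15, pp. 319–350, 2001.

[6] P. L. Bartlett and J. Baxter, "Estimation and approximation bounds for gradient-based reinforcement learning," in *Proc. COLT*, 2000.

[7] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[8] F. Sehnke *et al.*, "Parameter-exploring policy gradients," *Neural Netw.*, vol. 23, no. 4, pp. 551–559, 2010.

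[9] A. Vemula, W. Sun, and J. A. Bagnell, "Contrasting exploration in parameter and action space: A zeroth-order optimization perspective," arXiv:1901.11503, 2019.

[10] A. Montenegro, M. Mussi, A. M. Metelli, and M. Papini, "Learning optimal deterministic policies with stochastic policy gradients," in *Proc. ICML*, 2024.

[11] S. Li, R. Johari, X. Kuang, and S. Wager, "Experimenting under stochastic congestion," arXiv:2302.12093, 2023.

[12] I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, "How are policy gradient methods affected by the limits of control?" arXiv:2206.06863, 2022.

[13] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165, 2026.

[14] L. Cesani, M. Papini, and M. Restelli, "Variance-reduced policy gradient is nearly minimax-optimal," arXiv:2610.13692, 2026.

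[15] E. Theodorou, J. Buchli, and S. Schaal, "A generalized path integral control approach to reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, pp. 3137–3181, 2010.

[16] H. van Hoof, D. Tanneberg, and J. Peters, "Generalized exploration in policy search," *Mach. Learn.*, vol. 106, 2017.

[17] A. Raffin, J. Kober, and F. Stulp, "Smooth exploration for robotic reinforcement learning," arXiv:2005.05719, 2020.

[18] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, no. 2, 1990.

[19] A. Zygmund, *Trigonometric Series*, 2nd ed., vol. II. Cambridge, U.K.: Cambridge Univ. Press, 1959.

[20] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 441–451, 1959.

[21] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer, 2003.

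[22] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, pp. 454–466, 1990.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[24] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan, "Agnostic reinforcement learning with low-rank MDPs and rich observations," *Adv. Neural Inf. Process. Syst.*, vol. 34, 2021.
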